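# LIMITS OF OPTIMAL RANKING IN MULTI-LABEL CLASSIFICATION WITH NON-MONOTONE LOCAL PRECISION RATES

Claude

*Autonomous unpublished manuscript*

*Abstract:* When local precision rates (LPRs) increase with the classifier scores, one ranking attains the best pooled precision at every recall. We study how much of this survives without monotonicity, for known score distributions and deterministic rankings that keep the score order within each class. A ranking is asked to match every choice of class thresholds up to a factor $\alpha$ in recall and a factor $\gamma$ in precision. For two classes we find the entire set of pairs $(\alpha,\gamma)$ that can always be guaranteed. When the two factors are equal, the sharp constant is $0.7548\ldots$, the real root of $g^3+g^2=1$. For any number $K\ge2$ of classes and $0.871\le\gamma<1$, the best $\alpha$ is the positive root of $\alpha^2=(1-\gamma)(1+\alpha+\alpha\gamma)$, and this value is also attainable under any class hierarchy. In contrast, rankings that maximize every F-measure guarantee exactly $\alpha=1-\gamma$. If the number of classes is unrestricted, no monotone transformation applied to each class separately does better. At $\gamma=0.9$, such rankings guarantee 10% of the recall, while the best ranking guarantees 42.5%.

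*Key words and phrases:* F-measure, isotonic regression, local precision rate, lower bound, multi-label classification, precision-recall curve.

## 1. Introduction

Many multi-label classifiers are built one class at a time, and their scores must then be combined into decisions. One can optimize a threshold for each class against a chosen criterion (Pillai, Fumera, and Roli (2013)). One can also merge the classes into a single ranking, to be cut wherever the user wishes. Jiang et al. (2014) showed that nothing is lost by the second approach when the local precision rate (LPR) of every class is monotone. Their Theorem 1, stated for two classes, says that sorting by LPR maximizes pooled precision at every recall. The same ranking then maximizes all F-measures at once.

Monotonicity fails when a sub-population of positives receives middling scores, as in the fifth class of their Simulation II. Sorting by the true LPR is then still optimal, by the Neyman-Pearson argument (see Cai and Sun (2009)). However, it no longer amounts to thresholding, since an object can be assigned to a class while a higher-scoring one is not. The usual way to keep the score order is isotonic regression (Zadrozny and Elkan (2002); Fawcett and Niculescu-Mizil (2007)). Ho et al. (2018) and Ye et al. (2022) rank under order constraints from a class hierarchy, and they maximize the area under the hit curve. Merging chains by block averages, as they do, goes back to the scheduling work of Sidney (1975). These results do not give a guarantee at each point of the precision-recall curve.

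The closest guarantees that we know come from incremental optimization. A doubling argument gives one sequence that meets every covering demand within a factor 4 of the least cost, and 4 is best possible (Chrobak et al. (2008); Lin et al. (2010); Epstein et al. (2012)). In our terms this retains all of the recall and a quarter of the precision. When the budget cannot be exceeded, no constant factor is possible (Megow and Mestre (2013)), and Disser et al. (2024) obtain guarantees by adding slack to the budget. Precision is a different kind of constraint, because extra correct calls pay for extra incorrect ones. To our knowledge, the resulting trade-off has not been determined.

In this paper, we determine it completely for two classes. For more classes, we determine it when at least 87.1% of the precision is to be kept. We also show that two features of the LPR method limit its guarantee once monotonicity fails: it optimizes all F-measures, and it transforms each class separately. The counterexamples have smooth LPRs and, like Simulation II, contain groups of positives with middling scores.

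Section 2 states the results and gives an algorithm. Section 3 contains numerical examples, and Section 4 discusses the scope of the results. Proofs are in the Appendix.

## 2. Method

### 2.1. Problem formulation and notations

Suppose that the scores of each of $K$ classes have a continuous distribution. Let $LPR_k(u)$ be the probability of belonging to class $k$ for an object whose score is at quantile $u$. Any measurable function from $[0,1]$ to $[0,1]$ can occur. Calling the top fraction $t$ of class $k$, which we refer to as the *depth*, yields
$$H_k(t)=\int_{1-t}^1 LPR_k(u)\,du$$
expected hits. A *decision* is a vector of depths $x\in[0,1]^K$. Its expected numbers of hits and calls are
$$H(x)=\sum_kH_k(x_k),\qquad C(x)=\sum_kx_k .$$
Its pooled precision is $H(x)/C(x)$, and its pooled recall is $H(x)/H(\mathbf 1)$.

A *ranking* is a continuous path from $\mathbf 0$ to $\mathbf 1$ that is nondecreasing in each coordinate. Its points are its *cuts*. Rankings are thus deterministic and keep the score order within each class.

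For $\alpha,\gamma\in(0,1]$, we say that $P$ *covers* $x$ if
$$H(P)\ge\alpha H(x)\quad\text{and}\quad \frac{H(P)}{C(P)}\ge\gamma\,\frac{H(x)}{C(x)}. \tag{2.1}$$
An *$(\alpha,\gamma)$-ranking* has a cut covering each decision with $H(x)>0$. Let $\mathcal A_K$ be the set of pairs for which every $K$-class problem has an $(\alpha,\gamma)$-ranking. Adding classes without positives shows that $\mathcal A_{K+1}\subseteq\mathcal A_K$. With monotone LPRs, the LPR ranking is a $(1,1)$-ranking.

### 2.2. Two classes

For $N\ge1$, define
$$\Psi_N(\alpha,\gamma)=\sum_{m=1}^N\frac{\gamma^m\,\alpha^{m(m-1)/2}}{\prod_{i=1}^m(1+\alpha^i-\alpha^N)}. \tag{2.2}$$

**Theorem 1.** *A pair $(\alpha,\gamma)$ belongs to $\mathcal A_2$ if and only if $\Psi_N(\alpha,\gamma)\le1$ for every $N\ge1$. For every other pair there is a counterexample with infinitely differentiable LPRs.*

**Corollary 1.** *Let $g=0.7548\ldots$ solve $g^3+g^2=1$. Then $(\gamma,\gamma)\in\mathcal A_2$ if and only if $\gamma\le g$. Also, $(1,\gamma)\in\mathcal A_2$ if and only if $\gamma\le1/2$.*

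The condition indexed by $N$ comes from a problem with $N-1$ groups of positives at middling scores in one class, and one such group in the other. The proof in Appendix B shows that there are no further obstructions.

### 2.3. Many classes and hierarchies

The condition $\Psi_2\le1$ reads $\alpha^2\le(1-\gamma)(1+\alpha+\alpha\gamma)$, or
$$\alpha\le\alpha^*(\gamma)=\frac{1-\gamma^2+\sqrt{(1-\gamma^2)^2+4(1-\gamma)}}{2}. \tag{2.3}$$
At high precision, this two-class obstruction is the only one for every $K$.

The positive results extend to a *hierarchical problem*. By this we mean a finite set of object-class pairs, each with a given probability of being positive, together with any partial order. Decisions are the sets that contain the predecessors of their members, and rankings are the linear extensions. Here $C$ counts the pairs and $H$ adds their probabilities.

**Theorem 2.** *Let $\gamma_0=\sqrt{7/2}-1=0.8708\ldots$.*

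(a) *For $K\ge2$ and $\gamma_0\le\gamma<1$, we have $(\alpha,\gamma)\in\mathcal A_K$ if and only if $\alpha\le\alpha^*(\gamma)$.*

(b) *For every $K$, $(0.69,0.69)\in\mathcal A_K$. For $K\ge3$, $(0.754,0.754)\notin\mathcal A_K$.*

*For the attainable pairs in* (a) *and* (b)*, every hierarchical problem also has an $(\alpha,\gamma)$-ranking.*

Thus $\alpha^*(\gamma)\sim\sqrt{1-\gamma}$ as $\gamma\to1$, whatever the number of classes. Part (b) shows that $\mathcal A_3\ne\mathcal A_2$, so the agreement with the two-class case cannot hold for all $\gamma$.

### 2.4. F-measures and class-wise transformations

The F-measure of a decision is
$$F_\beta(x)=\frac{(1+\beta^2)H(x)}{C(x)+\beta^2H(\mathbf 1)}.$$
Call a ranking *F-optimal* if it contains a maximizer of $F_\beta$ for every $\beta>0$.

A *class-wise transformation* gives each depth of a class an index that is nonincreasing in the depth. The index depends only on the joint distribution of that class's score and label. The (class, depth) pairs are then sorted by decreasing index, with ties broken by class number and then by depth. Raw scores and p-values are examples. So is the *isotonic LPR*, the left derivative of the least concave majorant of $H_k$.

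**Theorem 3.** (a) *If $\alpha+\gamma\le1$, every F-optimal ranking is an $(\alpha,\gamma)$-ranking. If $\alpha+\gamma>1$ and $K\ge2$, there is a $K$-class problem in which no F-optimal ranking is an $(\alpha,\gamma)$-ranking.*

(b) *The isotonic LPR ranking is F-optimal. If $\alpha+\gamma>1$ and $K$ is large enough, depending only on $(\alpha,\gamma)$, then every class-wise transformation fails to give an $(\alpha,\gamma)$-ranking on some $K$-class problem.*

The positive statements are standard Lagrangian arguments, and the contribution lies in the two lower bounds. When $K$ is unrestricted, the isotonic LPR is the best class-wise transformation in the worst case. To improve on it, the ranking of one class must take account of the others.

### 2.5. Algorithm and estimation

Write $\vee$ and $\wedge$ for coordinatewise maximum and minimum, or for union and intersection in a hierarchical problem. For $\tau>0$, define the *surplus* and the *waste*
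$$s_\tau(x)=\tau H(x)-C(x),\qquad W_\tau(P)=\max_{z\le P}s_\tau(z)-s_\tau(P).$$
A decision with hits has precision at least $1/\tau$ exactly when $s_\tau\ge0$. On a finite grid of decisions, define the *deadline* of a level $h\ge0$ by
$$\tau(h)=\min\Big\{\frac{C(x)}{\gamma H(x)}:\ \alpha H(x)>h\Big\}, \tag{2.4}$$
and let $x(h)$ be a minimizer. If the set is empty, put $\tau(h)=\infty$. The deadline is nondecreasing in $h$.

**Algorithm 1** (for Theorem 2(a))

**Require:** $\gamma\in[\gamma_0,1)$, $\alpha=\alpha^*(\gamma)$ and $c=1+\alpha\gamma$.

**Ensure:** An increasing sequence of cuts.

Start at $P=\mathbf 0$. While $\tau(H(P))<\infty$, put $A=H(P)$, $\tau=\tau(A)$, $x=x(A)$ and $w=W_\tau(P)$. Replace $P$ by $P\vee z$, where $z$ is given by the first line that applies.

1. If $\max s_\tau>\tau A-cw$, let $z$ maximize $s_\tau$.
2. If $\max_{y\le x}s_{\tau/\gamma}(y)>\tau A/\gamma-cw$, let $z$ attain this maximum.
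3. If $x'=x(H(P\vee x))$ exists and $s_\tau(x')\ge w$, let $z=x'$.
4. Let $z=x$.

The constructions can be applied directly to the empirical frequencies of hits and calls. On such data, with no hierarchy, Algorithm 1 takes polynomial time. The surplus maximizations separate by class, $x(h)$ is found by the knapsack recursion, and each pass gains a hit. No smoothing is needed.

**Corollary 2.** *Let $(\alpha,\gamma)$ be attainable for $K$ classes by Theorem 1 or 2, and build the ranking from $M$ i.i.d. training objects. Put $e=K\{\log(4K/\delta)/(2M)\}^{1/2}$. With probability at least $1-\delta$, every decision $x$ with $\eta=2e/\{\alpha H(x)\}<1/4$ is covered in the population, with factors $(1-4\eta)\alpha$ and $(1-4\eta)\gamma$.*

## 3. Examples

Table 1 compares Theorems 2 and 3.

Table 1. Guaranteed fraction of recall, rounded down, with $K$ unrestricted.

| Fraction $\gamma$ of precision | $\gamma_0$ | 0.90 | 0.95 | 0.99 |
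|---|---|---|---|---|
| F-optimal, or best class-wise | 0.129 | 0.100 | 0.050 | 0.010 |
| Best ranking | 0.500 | 0.425 | 0.277 | 0.110 |

We next give the three-class example for Theorem 2(b), in arbitrary units and with step functions $H_k$. Class 1 has 100 hits at depth 0. Classes 1, 2 and 3 also contain one group each, with 33, 77 and 179 hits, at depths 133, 235 and 417.

Table 2. Hits, and least number of calls per hit, by the set of groups reached.

| Groups | 1 | 2 | 3 | 1,2 | 1,3 | 2,3 | 1,2,3 |
|---|---|---|---|---|---|---|---|
| $H$ | 133 | 177 | 279 | 210 | 312 | 356 | 389 |
| $C/H$ | 1 | 1.3277 | 1.4946 | 1.7524 | 1.7628 | 1.8315 | 2.0180 |

Take $\alpha=\gamma=0.754$, and try to cover the three decisions that reach a single group.

- The first requires $H>100$ and $C/H<1.3263$, so some cut must reach group 1 only.
- The second requires $H>133$ and $C/H<1.7609$, so a later cut must reach exactly groups 1 and 2.
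- The third requires $H>210$ and $C/H<1.9823$, which is now impossible.

The same holds for slightly smaller $\gamma$. Lemma 2 in Appendix A therefore turns this into an example with smooth LPRs.

## 4. Discussion and Conclusions

The LPR ranking of Jiang et al. (2014) has two optimality properties under monotonicity. Without it, simultaneous optimality for all F-measures can still be had, through the isotonic LPR. Optimality at every recall cannot, and Theorems 1 and 2 say how close one can come. Theorem 3 shows that these two aims conflict, already for two classes.

The lower bounds are worst-case statements about deterministic rankings that keep the score order. They do not apply if one may reorder objects within a class, or randomize between cuts and pool the expected counts.

We have not determined $\mathcal A_K$ for $K\ge3$ when $\gamma<\gamma_0$. For unrestricted $K$, we show only that the best common factor for recall and precision lies between 0.69 and 0.754.

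## Appendix

### A. Preliminaries

The functions $H$, $C$ and $s_\tau$ are modular, meaning that $f(x\vee y)+f(x\wedge y)=f(x)+f(y)$. We often use that $s_\tau(z)-s_\tau(z')$ is nondecreasing in $\tau$ when $H(z)\ge H(z')$. Multiplying $H$ or $C$ by a positive constant does not affect (2.1).

For the positive results it suffices to cover all points of a finite grid containing $\mathbf 0$ by a chain in that grid. Indeed, any finite set of decisions lies in such a grid, and a chain extends to a ranking. Rankings parametrized by $C$ are Lipschitz, so they form a compact set in the uniform metric. Those that cover a given decision form a closed subset, and the finite intersection property applies.

On the grid we use only that $H$ and $C$ are modular and nondecreasing, that they vanish at $\mathbf 0$, and that $C>0$ wherever $H>0$. Empirical frequencies have these properties. Appendix C uses only $\vee$ and $\wedge$, so it also applies to hierarchical problems.

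**Lemma 1.** *Let $0=h_0<\dots<h_m$ with $\tau(h_m)=\infty$. Let $P_1\le\dots\le P_m$ satisfy $H(P_j)\ge h_j$ and $s_{\tau(h_{j-1})}(P_j)\ge0$. Then this chain covers every grid point with $H>0$.*

**Proof.** Given $x$, choose $j$ with $h_{j-1}<\alpha H(x)\le h_j$. By (2.4), $P_j$ covers $x$. ∎

**Lemma 2.** *Let the $H_k^0$ be nonnegative, nondecreasing, right-continuous step functions on $[0,\infty)$ with finitely many jumps. Suppose that, for some $\gamma'<\gamma$, no ranking covers a given finite set of decisions with factors $(\alpha,\gamma')$, where these decisions have $C>0$ and $H^0>0$. Then some problem with infinitely differentiable LPRs has no $(\alpha,\gamma)$-ranking.*

**Proof.** Put $H_k^0=0$ on the negative axis, and convolve it with a smooth density on $[0,\eta]$. The result satisfies $H_k^0(t-\eta)\le H_k(t)\le H_k^0(t)$. For small $\eta$, a cut that covers $x+\eta\mathbf 1$ under $H$ with factors $(\alpha,\gamma)$ covers $x$ under $H^0$ with factors $(\alpha,\gamma')$. Finally, rescale the depths into $[0,1]$, and rescale the hits so that $H_k'\le1$. ∎

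### B. Proof of Theorem 1 and Corollary 1

#### B.1. A recursion

Define $\theta^N_N=0$ and
$$\theta^N_{i-1}=\frac{1+\gamma\alpha^i\theta^N_i}{1+\alpha^i-\alpha^N},\qquad i=N,\dots,1. \tag{B.1}$$
Then $\theta^N_{N-1}=1$ and $\Psi_N=\gamma\theta^N_0$.

**Lemma 3.** (i) *If $\Psi_N\le1$ for all $N$, then $\theta_i^N\le1/\gamma$ for all $i$ and $N$.*

(ii) *If $\Psi_2\le1$ and $\alpha^3\le(1-\gamma)(1+\alpha)$, then $\Psi_N\le1$ for all $N$.*

**Proof.** (i) Fix $N$ and drop the superscript. Suppose that $i$ is the largest index with $\theta_i>1/\gamma$. Let $k>i$ be the smallest index with $\theta_k\le1$, so that $k\le N-1$. For $i<m\le k$, (B.1) reads
$$(\theta_{m-1}-1)+\alpha^m(\theta_{m-1}-\gamma\theta_m)=\alpha^N\theta_{m-1},$$
and both brackets are positive. Put $N'=k-i+1\le N-i$. Multiplying by $\alpha^{N'-N}\ge\alpha^{-i}\ge1$ gives
$$(\theta_{m-1}-1)+\alpha^{m-i}(\theta_{m-1}-\gamma\theta_m)\le\alpha^{N'}\theta_{m-1}.$$
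Since $\theta_k\le1=\theta^{N'}_{N'-1}$, comparison with (B.1) yields $\theta_i\le\theta_0^{N'}\le1/\gamma$, a contradiction.

(ii) We show $\theta_i\le1/\gamma$ by downward induction, starting from $\theta_{N-1}=1$. For $\theta_{N-2}$, the claim is $\gamma(1+\gamma a)\le1+(1-\alpha)a$ at $a=\alpha^{N-1}$. This is linear in $a$. It holds at $a=0$, and at $a=\alpha$ because $\Psi_2\le1$. For $1\le i\le N-2$, the bound $\gamma\theta_i\le1$ gives
$$\frac1{\theta_{i-1}}\ge1-\frac{\alpha^N}{1+\alpha^i}\ge1-\frac{\alpha^3}{1+\alpha}\ge\gamma. \qquad∎$$

Corollary 1 follows from Theorem 1 and this lemma. The inequality $\Psi_2(\gamma,\gamma)\le1$ is equivalent to $\gamma^3+\gamma^2\le1$. At $\alpha=\gamma=g$, both conditions in (ii) hold with equality. Finally, $\Psi_N(1,\gamma)=\gamma+\dots+\gamma^N$.

#### B.2. Necessity

Suppose that $\Psi_N(\alpha,\gamma)>1$. By continuity there are $a<\alpha$ and $b<\gamma$ with $\Psi_N(a,b)=1$. Compute (B.1) at $(a,b)$ and put $q_i=b\theta_i^N$, so that $q_0=1$ and $q_N=0$. Take
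$$H_1^0(t)=\max\{a^i:1\le i\le N,\ a^iq_i\le t\},\qquad H_2^0(t)=(1-a^N)\,\mathbb I(t\ge1).$$
Let $x^0=(0,1)$, and let $x^m=(a^mq_m,0)$ for $1\le m<N$. Each $x^m$ has at least $a^m$ hits and at most $q_m$ calls per hit.

Given a ranking, let $a^j$ be the value of $H_1^0$ at the first cut whose second coordinate is 1. Choose $m\in\{0,\dots,j-1\}$ to minimize $q_m$. Earlier cuts have at most $a^j<\alpha a^m$ hits, so they do not cover $x^m$. Every other cut has $H_1^0=a^i$ for some $1\le i\le j$. Its number of calls per hit is therefore at least
$$\frac{1+a^iq_i}{1+a^i-a^N}=\frac{q_{i-1}}b\ge\frac{q_m}b .$$
So $x^m$ is not covered with factors $(\alpha,\gamma')$ for any $\gamma'>b$, and Lemma 2 applies. ∎

#### B.3. Sufficiency

Suppose that $\Psi_N\le1$ for all $N$. We may assume that
$$\gamma^2\ge1-\alpha. \tag{B.2}$$
Otherwise, increase $\gamma$ to $\sqrt{1-\alpha}$. The new pair satisfies the hypotheses of Lemma 3(ii), because $\gamma+\alpha\gamma^2\le1+\alpha(1-\alpha)$ and $1-\gamma\ge\alpha/2$.

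**Step 1: anchors.** Put $h_0=0$. For $j=1,2,\dots$, as long as $\tau_j=\tau(h_{j-1})$ is finite, put $R_j=h_{j-1}/\alpha$. Call $z$ *$j$-admissible* if
$$H(z)\le R_j\quad\text{and}\quad s_{\tau_j}(z)\ge(1-\gamma)\tau_jR_j .$$
If such decisions exist, let $z_j$ maximize $s_{\tau_j/\gamma}$ among them. If $z_j$ exists and $H(z_j)>h_{j-1}$, set $y_j=z_j$ and call step $j$ *short*. Otherwise, set $y_j=x(h_{j-1})$ and call it *long*. Put $h_j=H(y_j)$. The levels increase strictly, so the process stops. It has three properties.

- **(P1)** If $H(z)>R_j$, then $C(z)\ge\gamma\tau_jH(z)$. In a long step, $H(y_j)>R_j$ and $C(y_j)=\gamma\tau_jH(y_j)$.
- **(P2)** For $\gamma\tau_j\le\tau\le\tau_j$, we have $s_\tau(y_j)\ge R_j(\tau-\gamma\tau_j)$.
- **(P3)** If step $j$ is long, $z$ is $j$-admissible and $\tau\le\tau_j/\gamma$, then some $z'$ has $H(z')\le\alpha R_j$ and $s_\tau(z')\ge s_\tau(z)$.

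Property (P1) restates (2.4). Property (P2) follows from (P1) in a long step, and from admissibility in a short one. For (P3), take $z'=z$ if $H(z)\le\alpha R_j$, and $z'=z_j$ otherwise.

**Step 2: the first failure.** A *$j$-schedule* is a chain $P_1\le\dots\le P_j$ of joins of some of $y_1,\dots,y_j$, such that $H(P_i)\ge h_i$ and $s_{\tau_i}(P_i)\ge0$ for all $i\le j$. By Lemma 1, it suffices to show that a $j$-schedule exists for every $j$. Suppose that $J$ is the least index without one.

Let $j\le J$ satisfy $\tau_j\ge\gamma\tau_J$. Let $P$ be the last point of a $(j-1)$-schedule, with $P=\mathbf 0$ if $j=1$. Then $s_{\tau_j}(P\vee y_J)<0$, since otherwise $P_j=\dots=P_J=P\vee y_J$ would complete a $J$-schedule. Both $P$ and $y_J$ have $s_{\tau_j}\ge0$, the latter by (P2). Hence they are incomparable. As there are two classes, $P$ exceeds $y_J$ in exactly one coordinate, and that coordinate comes from a single anchor. Therefore
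$$s_{\tau_j}(y_J\vee y_i)<0\quad\text{for some } i<j. \tag{B.3}$$

Starting from $j_0=J$, apply (B.3) repeatedly to obtain $j_0>j_1>\dots>j_n$. Stop at the first $n\ge1$ for which step $j_n$ is short or $\tau_{j_n}<\gamma\tau_J$. From now on, label these steps $0,1,\dots,n$.

Put $A=\alpha R_{n-1}$, so that $A\ge H(y_n)>0$ and $A\ge R_n$. Rescale $H$ and $C$ so that $A=\alpha^n$ and $\tau_0=1/\gamma$. Steps $1,\dots,n-1$ are long, so
$$1\le\tau_{n-1}\le\dots\le\tau_0=1/\gamma,\qquad R_i\ge\alpha^i\quad(0\le i<n).$$
Also $\tau_n\le\tau_{n-1}$. With $v_i=y_0\wedge y_i$, modularity and (P2) turn (B.3) into
$$R_0(\tau_{i-1}-1)+s_{\tau_{i-1}}(y_i)<s_{\tau_{i-1}}(v_i),\qquad 1\le i\le n. \tag{B.4}$$

**Step 3: the overlaps.** Let $\sigma(\tau)=\max\{s_\tau(z):H(z)\le A\}$. Fix $1\le i<n$ and write $\tau=\tau_{i-1}$. Since $R_0\ge H(y_i)$ and $\tau\ge\tau_i\ge1$, (B.4) gives
$$s_\tau(v_i)>R_0(\tau-1)+H(y_i)(\tau-\gamma\tau_i)\ge H(y_i)(\tau-\gamma).$$
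As $H(v_i)\le H(y_i)$, it follows that $C(v_i)<\gamma H(v_i)$. Hence $H(v_i)\le R_{n-1}$ by (P1). It also follows that
$$s_{\tau_{n-1}}(v_i)>H(y_i)(\tau_{n-1}-\gamma)\ge(1-\gamma)\tau_{n-1}R_{n-1}.$$
So $v_i$ is admissible at the long step $n-1$. Since $\tau\le\tau_{n-1}/\gamma$, (P3) gives $s_\tau(v_i)\le\sigma(\tau)$. We conclude that
$$(\tau_{i-1}-1)+\alpha^i(\tau_{i-1}-\gamma\tau_i)<\sigma(\tau_{i-1}),\qquad1\le i<n. \tag{B.5}$$

**Step 4: step $n$ is short.** Put $\kappa=C(y_n)$. By (P2), $\kappa\le\gamma\tau_nH(y_n)$.

By (B.4), $v_n$ has larger surplus than $y_n$ at $\tau_{n-1}$, and hence at $\tau_n$. So $v_n$ is admissible at step $n$. The maximality of $y_n$ gives $\tau_n\{H(y_n)-H(v_n)\}\ge\gamma\{\kappa-C(v_n)\}$. Substituting in (B.4),
$$\tau_{n-1}-1<(1-\gamma)\kappa. \tag{B.6}$$
If $n=1$, then $\kappa\le\gamma\tau_0A\le1$, and (B.6) contradicts $\tau_0=1/\gamma$.

For $n\ge2$, we claim that
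$$\sigma(\tau)\le\tau A-\gamma\kappa\qquad(\tau\ge\tau_n). \tag{B.7}$$
Let $H(z)\le A$, and put $E=\tau A-s_\tau(z)=C(z)+\tau\{A-H(z)\}$. There are three cases.

- If $H(z)>R_n$, then $E\ge C(z)\ge\gamma\tau_nR_n\ge\kappa$.
- If $z$ is admissible at step $n$, then $\kappa\le C(z)+(\tau_n/\gamma)\{H(y_n)-H(z)\}\le E/\gamma$.
- Otherwise $s_{\tau_n}(z)<s_{\tau_n}(y_n)$, so $\kappa<C(z)+\tau_n\{H(y_n)-H(z)\}\le E$.

This proves (B.7). Now (B.5) at $i=n-1$, together with (B.6) and (B.7), gives
$$\tau_{n-2}(1+\alpha^{n-1}-\alpha^n)<1+\gamma\alpha^{n-1}\tau_{n-1}-\gamma\kappa\le1+\gamma\alpha^{n-1}.$$
That is, $\tau_{n-2}<\theta^n_{n-2}$. Using $\sigma(\tau)\le\tau\alpha^n$ in the remaining inequalities (B.5), we reach $\tau_0<\theta_0^n\le1/\gamma$, a contradiction.

**Step 5: step $n$ is long, and $t=\tau_n<1$.** We claim that, for $B\ge R_n$, $\tau\ge1$ and $\mu=\min(\tau,t/\gamma)$,
$$s_\tau(z)\le\tau B-(1-\alpha)\mu B\quad\text{whenever } H(z)\le B. \tag{B.8}$$
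It suffices to show that $s_\mu(z)\le\alpha\mu B$. If $z$ is admissible at step $n$, this follows from (P3). If not, then $s_\mu(z)\le B(\mu-\gamma t)$. This comes from (P1) when $H(z)>R_n$, and from $s_t(z)<(1-\gamma)tR_n$ when $H(z)\le R_n$. By (B.2), $\mu-\gamma t\le(1-\gamma^2)\mu\le\alpha\mu$, which proves (B.8).

Put $\mu_i=\min(\tau_i,t/\gamma)$, $d_i=1+\alpha^i-\alpha^n$ and $d=\alpha^n-\alpha^{n+1}$. Then
$$d_i\tau_{i-1}+d\mu_{i-1}<1+\gamma\alpha^i\tau_i,\qquad1\le i\le n. \tag{B.9}$$
For $i<n$, this follows from (B.5) and (B.8) with $B=A$. For $i=n$, (B.4) and (B.8) with $B=H(y_n)$ give
$$0\le\tau_{n-1}-1<H(y_n)\{\gamma t-(1-\alpha)\mu_{n-1}\}.$$
The bracket is thus positive, so $H(y_n)$ may be replaced by $A=\alpha^n$.

Let $\bar\theta_i=(1-t)\theta_i^n+t\theta_i^{n+1}$, so that $\bar\theta_n=t=\tau_n$. If $\tau_i\le\bar\theta_i$, then (B.9) and (B.1) give
$$d_i\tau_{i-1}+d\mu_{i-1}<d_i\bar\theta_{i-1}+d\,t\,\theta^{n+1}_{i-1}.$$
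If we had $\tau_{i-1}\ge\bar\theta_{i-1}$, Lemma 3(i) would give $\mu_{i-1}\ge t\theta_{i-1}^{n+1}$, contrary to this inequality. So $\tau_{i-1}<\bar\theta_{i-1}$. By induction, $\tau_0<\bar\theta_0\le1/\gamma$, again a contradiction. ∎

### C. Proof of Theorem 2

Necessity in (a) follows from Theorem 1 with $N=2$. The negative part of (b) was shown in Section 3. It remains to construct the rankings.

#### C.1. An invariant

The waste $W_\tau(P)$ is nonincreasing in $\tau$, and
$$s_\tau(P\vee z)\ge s_\tau(z)-W_\tau(P),\qquad W_\tau(P\vee z)\le W_\tau(P)+W_\tau(z). \tag{C.1}$$
The first inequality follows from modularity. For the second, let $y\le P\vee z$. Modularity gives
$$s_\tau(y)-s_\tau(P\vee z)=\{s_\tau(y\wedge P)-s_\tau(P)\}+\{s_\tau((y\vee P)\wedge z)-s_\tau(z)\}.$$

Define
$$D_\tau(A)=\min_z\,[C(z)+\tau\{A-H(z)\}_+],$$
which is nondecreasing in $\tau$ and in $A$. Call $P$ *good at $\tau$* if
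$$W_\tau(P)\le(1-\gamma)\tau H(P)/\alpha\quad\text{and}\quad cW_\tau(P)\le D_\tau(H(P)). \tag{C.2}$$
Goodness persists as $\tau$ increases, and $\mathbf 0$ is always good.

Suppose that $P$ is good at its deadline $\tau=\tau(A)$, where $A=H(P)$. We show that the next cut $P'$ has $H(P')>A$ and $s_\tau(P')\ge0$, and that it is good at its own deadline if that is finite. Lemma 1 then completes the proof.

Rescale so that $\tau=1$. Then $x=x(A)$ has $H(x)>A/\alpha$, and $s_1(x)=(1-\gamma)H(x)\ge w$. Every choice of $z$ in Algorithm 1 has $s_1(z)\ge w$. In lines 1 and 2 this holds because $s_1(z)\ge s_1(x)$. Hence $s_1(P')\ge0$ by (C.1).

*Line 1.* Here $s_1(z)>A-cw$, so $D_1(A)\ge cw$ forces $H(z)>A$. Since $W_1(z)=0$, we have $W_1(P')\le w$, and $P'$ is good at 1.

If line 1 does not apply, then
$$\max s_1\le A-cw,\qquad\text{and hence}\qquad D_1(A')\ge A'-A+cw\quad(A'\ge A). \tag{C.3}$$
In this case $A>0$, because $s_1(x)>0$.

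#### C.2. Part (a)

We have $\alpha=\alpha^*(\gamma)\le1/2$, $c=1+\alpha\gamma\le3/2$, and
$$\gamma^2+\alpha-1=\frac{1-\gamma}{\alpha},\qquad 1-\gamma=\frac{\alpha^2}{1+\alpha+\alpha\gamma}. \tag{C.4}$$
It follows that $\alpha^3\le1-\gamma$. Also $c(1-\gamma)\le\gamma\alpha^2$, since this is equivalent to $1\le\gamma+\alpha\gamma^2$, and $\gamma+\alpha\gamma^2=1+\alpha-\alpha^2$.

*Line 2.* By (C.3) and $s_{1/\gamma}(z)>A/\gamma-cw$,
$$0\le W_1(z)\le A-cw-s_1(z)<(1/\gamma-1)\{H(z)-A\}.$$
Thus $H(z)>A$, and $W_1(P')\le w+(1/\gamma-1)\{H(z)-A\}$. The first condition in (C.2) holds at 1 because $\alpha\le\gamma$. The second holds by (C.3), because $c(1-\gamma)\le\gamma$.

*Line 3.* Here $H(P')\ge H(x')>A/\alpha^2$, and
$$W_1(P')\le w+(A-cw)-s_1(x')\le A.$$
The first condition holds at 1 because $\alpha^3\le1-\gamma$. The second holds because $D_1(H(P'))\ge(\alpha^{-2}-1)A\ge cA$.

*Line 4.* Here $H(P')>A/\alpha$. If $x'$ does not exist, the algorithm stops. Otherwise, put $\tau''=\tau(H(P'))\ge1$. Since line 3 does not apply, $H(x')(1-\gamma\tau'')<w$. Therefore $\tau'=\min(\tau'',1/\gamma)$ satisfies
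$$\gamma\tau'\ge1-\alpha^2w/A. \tag{C.5}$$
Since lines 1 and 2 do not apply, every $y\le x$ has $s_\nu(y)\le\nu A-cw$ at $\nu=1$ and at $\nu=1/\gamma$. By linearity, this also holds at $\nu=\tau'$. Using (C.1), (C.5) and (C.4) in turn,
$$
\begin{aligned}
W_{\tau'}(P')&\le w+\tau'A-cw-\frac A\alpha(\tau'-\gamma)\\
&=\frac A\alpha\Big\{\gamma\Big(1-\frac{\alpha^2w}A\Big)-(1-\alpha)\tau'\Big\}\\
&\le\frac{\tau'A}{\alpha}(\gamma^2+\alpha-1)=\frac{(1-\gamma)\tau'A}{\alpha^2}.
\end{aligned}
$$
This gives the first condition at $\tau'$. For the second,
$$cW_{\tau'}(P')\le\frac{c(1-\gamma)}{\gamma\alpha^2}A\le A\le\frac A\alpha-A\le D_{\tau'}(H(P')).$$
So $P'$ is good at $\tau'\le\tau''$. ∎

#### C.3. Part (b)

Use only lines 1 and 4, with $\alpha=\gamma=0.69$ and $c=0.8$. In line 4, (C.1) and (C.3) give
$$W_1(P')\le(1-c)w+A-(1-\gamma)A/\alpha .$$
Since $w\le(1-\gamma)A/\alpha$ and $H(P')>A/\alpha$, the two conditions in (C.2) hold at 1 provided that
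$$\alpha^2\le(1-\gamma)(1+c\alpha)\quad\text{and}\quad c(\alpha+\gamma-1)\le1-\alpha .$$
These read $0.4761\le0.48112$ and $0.304\le0.31$. ∎

### D. Proof of Theorem 3

#### D.1. The positive statements

Assume that $H(\mathbf 1)>0$. If $\lambda,\beta>0$ satisfy $\max(H-\lambda C)=\lambda\beta^2H(\mathbf 1)$, then $F_\beta\le(1+\beta^2)\lambda$, with equality exactly at the maximizers of $H-\lambda C$ (Dinkelbach (1967)). Each $\beta$ has such a $\lambda$. Each $\lambda$ with $\max(H-\lambda C)>0$ has such a $\beta$.

The largest maximizer of $H_k(t)-\lambda t$ is the depth down to which the isotonic LPR is at least $\lambda$. Hence the isotonic LPR ranking is F-optimal.

Now let $\alpha+\gamma\le1$. Given $x$, put $\lambda=\gamma H(x)/C(x)$. An F-optimal ranking has a cut $P$ with
$$H(P)-\lambda C(P)\ge H(x)-\lambda C(x)=(1-\gamma)H(x).$$
This cut covers $x$.

#### D.2. The lower bounds

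Let $\alpha+\gamma>1$. Choose $a\in(1-\gamma,\alpha)$, then $\rho>1$ with $\rho(1-a)<\gamma$, and then $n$ with $\gamma\rho^n>1$. For small $\epsilon>0$ and $0\le i\le n$, put
$$c_i=\epsilon^{n+1-i},\qquad h_i=\epsilon\rho^ic_i .$$
A class of *type $i$* has uniform scores and a smooth LPR, with all of its $h_i$ hits at depths in $[c_i,c_i+2h_i]$. Classes without positives can be added to any of the following problems.

For $i<n$, let *problem $i$* have class 1 of type $i+1$ and class 2 of type $i$. Let class 3 have $b=ah_i/(1-a)$ hits, all at depths in $[0,2b]$. The decision $x=(0,c_i+2h_i,2b)$ has $H(x)=b/a$, and its precision is $\{1+o(1)\}\epsilon\rho^i/(1-a)$ as $\epsilon\to0$.

Suppose that a ranking reaches depth $c_{i+1}$ in class 1 before it collects any hits in class 2. A cut with at least $\alpha H(x)>b$ hits must then have made at least $c_{i+1}$ calls. Its precision is at most
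$$\frac{h_{i+1}+H(x)}{c_{i+1}}=\{1+o(1)\}\epsilon\rho^{i+1}.$$
Since $\rho(1-a)<\gamma$, such a ranking does not cover $x$ when $\epsilon$ is small.

(a) Take problem 0, and move the $b$ hits of class 3 to the top of class 1. This leaves two classes and does not affect the preceding argument. For $\lambda=\epsilon\rho^{1/2}$ and small $\epsilon$, every maximizer of $H-\lambda C$ has depth 0 in class 2 and depth greater than $c_1$ in class 1. An F-optimal ranking passes through such a point, so it fails to cover $x$.

(b) Fix a small $\epsilon$, and let $\phi_i$ be the index that the transformation gives to depth $c_i$ in a class of type $i$. If $\phi_{i+1}\ge\phi_i$ for some $i$, the ranking fails in problem $i$.

Otherwise $\phi_0>\phi_n$. Take one class of type $n$ and $m$ classes of type 0. A cut with hits from the type $n$ class has made at least $mc_0$ calls. Every cut therefore has precision at most $\epsilon+h_n/(mc_0)$. The type $n$ class alone attains precision at least $\epsilon\rho^n/(1+2\epsilon\rho^n)$. Since $\gamma\rho^n>1$, that decision is not covered when $\epsilon$ is small and $m$ is large. Both $\epsilon$ and $m$ depend only on $(\alpha,\gamma)$. ∎

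### E. Proof of Corollary 2

The empirical distribution function of $M$ i.i.d. observations has uniform error above $r$ with probability at most $2\exp(-2Mr^2)$ (Massart (1990)). For each class, apply this to the score, and to the score with negative objects sent to $-\infty$. With probability at least $1-\delta$, the empirical totals $\hat H$ and $\hat C$ are within $e$ of $H$ and $C$ for all score thresholds.

Every decision $x$ has the same empirical totals as a point of the grid of observed scores. So some cut $P$ covers $x$ empirically. Since $e\le\eta H(x)/2\le\eta C(x)$,
$$\hat H(x)\ge(1-\eta)H(x),\qquad\hat C(x)\le(1+\eta)C(x).$$
Moreover, $\hat C(P)\ge\hat H(P)\ge\alpha H(x)/2=e/\eta$. Hence $H(P)\ge(1-\eta)\hat H(P)$ and $C(P)\le(1+\eta)\hat C(P)$. Each factor in (2.1) is thus multiplied by at least $\{(1-\eta)/(1+\eta)\}^2\ge1-4\eta$. ∎

## References

Cai, T. T. and Sun, W. (2009). Simultaneous testing of grouped hypotheses: Finding needles in multiple haystacks. *J. Amer. Statist. Assoc.* **104**, 1467-1481.

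Chrobak, M., Kenyon, C., Noga, J. and Young, N. E. (2008). Incremental medians via online bidding. *Algorithmica* **50**, 455-478.

Dinkelbach, W. (1967). On nonlinear fractional programming. *Management Sci.* **13**, 492-498.

Disser, Y., Griesbach, S. M., Klimm, M. and Lutz, A. (2024). Bicriterial approximation for the incremental prize-collecting Steiner-tree problem. arXiv:2407.04447.

Epstein, L., Levin, A., Marchetti-Spaccamela, A., Megow, N., Mestre, J., Skutella, M. and Stougie, L. (2012). Universal sequencing on an unreliable machine. *SIAM J. Comput.* **41**, 565-586.

Fawcett, T. and Niculescu-Mizil, A. (2007). PAV and the ROC convex hull. *Machine Learning* **68**, 97-106.

Ho, C., Ye, Y., Jiang, C.-R., Lee, W. T. and Huang, H. (2018). HierLPR: Decision making in hierarchical multi-label classification with local precision rates. arXiv:1810.07954.

Jiang, C.-R., Liu, C.-C., Zhou, X. J. and Huang, H. (2014). Optimal ranking in multi-label classification using local precision rates. *Statist. Sinica* **24**, 1547-1570.

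Lin, G., Nagarajan, C., Rajaraman, R. and Williamson, D. P. (2010). A general approach for incremental approximation and hierarchical clustering. *SIAM J. Comput.* **39**, 3633-3669.

Massart, P. (1990). The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. *Ann. Probab.* **18**, 1269-1283.

Megow, N. and Mestre, J. (2013). Instance-sensitive robustness guarantees for sequencing with unknown packing and covering constraints. In *Proceedings of the 4th Conference on Innovations in Theoretical Computer Science*.

Pillai, I., Fumera, G. and Roli, F. (2013). Threshold optimisation for multi-label classifiers. *Pattern Recognition* **46**, 2055-2065.

Sidney, J. B. (1975). Decomposition algorithms for single-machine sequencing with precedence relations and deferral costs. *Oper. Res.* **23**, 283-298.

Ye, Y., Ho, C., Jiang, C.-R., Lee, W. T. and Huang, H. (2022). Ranking hierarchical multi-label classification results with mLPRs. arXiv:2205.07833.

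Zadrozny, B. and Elkan, C. (2002). Transforming classifier scores into accurate multiclass probability estimates. In *Proceedings of the 8th ACM SIGKDD International Conference on Knowledge Discovery and Data Mining*, 694-699.
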